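# On the Worst-Case Complexity of Combined Phase 1-Phase 2 Projective Methods for Conic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The projective methods of de Ghellinck and Vial, Anstreicher, Todd and Fraley all move in the span of the current iterate and three scaled projections. We determine, up to a constant factor, the worst-case complexity of the best possible choice of such moves in conic programming. Let $\nu$ be the barrier parameter, and let $\Phi\ge\nu^4$ bound the size of a solution relative to the starting point. On a problem with a single five-dimensional second-order cone, every such method needs $\Omega(\nu\ln\Phi)$ iterations to halve the infeasibility. This holds for arbitrary lower bounds, step sizes and nonnegative momentum terms, and the order is attained. Projecting $k$ more vectors, chosen before the starting point is known, gains at most a factor of order $k+1$. In contrast, if the optimal value is known, combining de Ghellinck-Vial iterates with coefficients of both signs needs only $O(\sqrt\nu\,\ln^2\nu\,\ln\Phi)$ projections. The upper bounds include linear programming; the lower bounds require one nonlinear constraint.

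## 1. Introduction

The point available for starting an interior-point method is seldom feasible. De Ghellinck and Vial [9] and Anstreicher [3] showed that Karmarkar's algorithm [13] can be adapted to reduce the infeasibility and the optimality gap together. Todd and Wang [20] compared three search directions and three lower bound updates for this purpose, including the update of Fraley [7]. They placed the directions in a common plane, ranked the updates by strength, and tested the nine combinations numerically.

Their theorems concern a single iteration. They leave open how much a better direction, a stronger bound or a better step size can gain over a whole run. The standard analysis gives a number of iterations proportional to the number of variables, while path-following methods need only its square root, even from an infeasible start [22]. The same gap occurs for the conic versions of the projective method [8, 16], with the barrier parameter $\nu$ in place of the number of variables.

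We show that in the conic setting no such choice closes the gap. A starting point $x^0$ is measured by a number $\Phi$, which for linear programming is $\sum_i x_i^*/x_i^0$ with $x^*$ optimal. Section 2 defines a class of methods containing all nine combinations. A method in this class may go to any interior point in the span of the iterate and its projections, and may add nonnegative momentum from all earlier iterates. Its coefficients may be chosen with full knowledge of the solution.

In section 3 we prove that every such method needs $\Omega(\nu\ln\Phi)$ iterations on a problem with three equations, nonnegative variables and one second-order cone. Section 4 allows $k$ further vectors to be projected, in the spirit of a remark in [20, section 3]. If they do not depend on the starting point, $\Omega(\nu\ln\Phi/(k+1))$ iterations can still be necessary. In both statements $\Phi$ is at least a fixed power of $\nu$.

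Section 5 gives upper bounds. The direction of de Ghellinck and Vial already attains the order $\nu\ln\Phi$. With a known optimal value, extrapolating their iterates with fixed coefficients of both signs reduces the factor $\nu$ to $\sqrt\nu\ln^2\nu$. Hence the sign condition on the momentum cannot be dropped. Our lower bounds use the curvature of the nonlinear constraint, and we do not obtain them for linear programs.

We know of no earlier lower bound of this order that places no restriction on the step sizes. For Karmarkar's algorithm with line search, McDiarmid [14] determined the worst potential reduction in one iteration, Anstreicher [4] gave examples needing $\Theta(\ln(n/\epsilon))$ iterations, and Powell [18] gave examples needing $\Omega(n)$. Powell's iterates creep along a polygon that approximates a circle, and this is the closest precedent for our example. The bounds in [1, 2, 6, 21] concern methods that keep some control of centrality. All of these results are for linear programming, so ours do not contain them. Weighting a constraint by repeating it is familiar from [6]. The conserved quantity of section 2 comes from the Legendre coordinates of Bayer and Lagarias [5] and the surfaces of centers of Nesterov and Nemirovskii [17].

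## 2. The search directions and a conserved quantity

We use the homogeneous form

$$\text{(P)}\qquad \min\{c^Tx:\ Ax=0,\ d^Tx=1,\ x\in K\},$$

where $d^Tx$ is a nonnegative homogenizing variable. The cone $K$ is a product of half-lines, second-order cones $\{(r,y):r\ge\|y\|\}$ and semidefinite cones. Its barrier $F$ is the sum of the terms $-\ln x_i$, $-\ln(r^2-\|y\|^2)$ and $-\ln\det X$. These contribute $1$, $2$ and the order of $X$, respectively, to $\nu$.

For $x\in\operatorname{int}K$ let

$$s(x):=-\nabla F(x),\qquad H(x):=\nabla^2F(x),\qquad \|h\|_x:=(h^TH(x)h)^{1/2}.$$

Then $H(x)x=s(x)$ and $\|x\|_x^2=\nu$. Given an optimal solution $x^*$, define

$$\Phi(x):=s(x)^Tx^*.$$

For a vector $f$, let $f_p$ be the vector in the null space of $A$ satisfying

$$h^TH(x)f_p=h^Tf\quad\text{whenever }Ah=0. \tag{1}$$

Write $e_p:=(s(x))_p$. In linear programming, after scaling $x$ to the vector $e$ of ones, $e_p$, $c_p$ and $d_p$ are the orthogonal projections used in [20]. Given further vectors $f^1,\dots,f^k$, where $k=0$ is allowed, set

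$$\mathcal S(x):=\operatorname{span}\{x,\ e_p,\ c_p,\ d_p,\ f_p^1,\dots,f_p^k\}.$$

We call a sequence $x^0,x^1,\dots$ in $\operatorname{int}K$, with $d^Tx^j=1$, *admissible* if for each $j$

$$x^{j+1}=\tilde x+\sum_{i<j}\beta_i(x^j-x^i)\quad\text{for some }\tilde x\in\mathcal S(x^j)\text{ and }\beta_i\ge0. \tag{2}$$

The coefficients may change from step to step. We do not require any potential function to decrease, or the iterates to stay near a central path.

The algorithms of [20] generate admissible sequences with $k=0$ and $\beta=0$. The de Ghellinck-Vial direction is $e_p$ minus a multiple of $c_p-zd_p$, where $z$ is the lower bound. The directions of Anstreicher and Todd, with or without the monotonicity constraint, combine projections in a space with an artificial variable. By [20, lemma 3.2], their remaining components lie in $\operatorname{span}\{e,e_p,c_p,d_p\}$. These are Euclidean identities in the scaled space, so they also hold for cones.

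The value of $z$ affects only the coefficients. Thus (2) covers every lower bound update, valid or not. It also covers all combinations of the affine-scaling and centering directions [10], searches over the whole subspace, and heavy-ball steps.

Since $A\tilde x$ is a multiple of $Ax^j$, an equation of $Ax=0$ that holds at $x^0$ holds throughout. The following lemma gives a quantity that is conserved to first order.

**Lemma 2.1.** Let $u$ and $v$ lie in the null space of $A$ and be orthogonal to $c,d,f^1,\dots,f^k$. Wherever $s(x)^Tu\ne0$, let

$$G(x):=\frac{s(x)^Tv}{s(x)^Tu}.$$

Then $\nabla G(x)^T\tilde x=0$ for all $\tilde x\in\mathcal S(x)$.

*Proof.* Write $\tilde x$ as a combination of the spanning vectors, and let $\lambda$ be the sum of the coefficients of $x$ and $e_p$. For $h\in\{u,v\}$, (1) and $H(x)x=s(x)$ give $h^TH(x)\tilde x=\lambda s(x)^Th$. So the derivative of $s(x)^Th$ along $\tilde x$ is $-\lambda s(x)^Th$ for both choices of $h$. The quotient rule gives the result. □

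For a step (2) we therefore have

$$\nabla G(x^j)^T(x^{j+1}-x^j)=\sum_{i<j}\beta_i\,\nabla G(x^j)^T(x^j-x^i). \tag{3}$$

In our examples the sublevel sets of $G$ are convex and sharply curved. Every step must then increase $G$ by a large multiple of its squared length, while $G$ is bounded by a constant times the distance traveled.

## 3. A lower bound for all admissible sequences

For $0\le\delta\le\frac12$, consider the problem

$$\text{(P1)}\qquad
\begin{aligned}
\min\ \ &y_3\\
&w_1+\dots+w_n=y_1,\quad r=\rho,\quad y_4=\delta\rho,\quad \rho=1,\\
&w\ge0,\quad \rho\ge0,\quad r\ge\|y\|,
\end{aligned}$$

where $y\in\mathbb R^4$ and $\rho=d^Tx$. Here $\nu=n+3$. The feasible region is compact and meets $\operatorname{int}K$. The unique optimal solution has $y=(0,0,-\sqrt{1-\delta^2},\delta)$.

For $0<\epsilon\le1/20$, let $x^0$ have $r=\rho=1$, all $w_i=\epsilon/n$, and

$$y^0=\Big(\epsilon,\ \sqrt{1-(1+2/n)\epsilon^2},\ 0,\ 0\Big).$$

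Then $1-\|y^0\|^2=2\epsilon^2/n$ and $\Phi(x^0)=1+n/\epsilon^2$. This is a natural warm start, since it lies on the central path for maximizing $y_2$ when $\delta=0$. Alternatively, a scaling of $K$ turns it into the standard start $e$ for a badly scaled problem.

**Theorem 3.1.** Let $n\ge40$ and $k=0$. Every admissible sequence for (P1) starting at $x^0$ satisfies

$$\|y^j-y^0\|<5\epsilon\exp\Big(\frac{5j}{n-1}\Big)\le\frac14\qquad\text{for all }j\le\frac{n-1}{5}\ln\frac1{20\epsilon}.$$

During these iterations the objective value stays above $-\frac14$, although the optimal value is at most $-\sqrt3/2$. If $\delta=\frac12$, the residual $\|Ax^j\|$ stays above half its initial value.

Before the proof we record the summation argument, which is used again in section 4.

**Lemma 3.2.** Let $D_0>0$ and $D_i=D_{i-1}+\ell_i$, with $\ell_i\ge0$. Suppose that $0<\alpha\le\frac14$ and

$$\sum_{i=1}^j\frac{\ell_i^2}{D_i}\le\alpha D_j\qquad\text{for }j=1,\dots,J.$$

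Then $D_J\le5D_0\exp(5\alpha J/4)$.

*Proof.* Put $\tau_j:=\ell_j/D_j$ and $\gamma_j:=D_j^{-1}\sum_{i\le j}\ell_i^2/D_i$, with $\gamma_0=0$. Then $0\le\gamma_j\le\alpha$ and

$$\gamma_j=(1-\tau_j)\gamma_{j-1}+\tau_j^2.$$

In particular $\tau_j\le\frac12$. Let $V:=\sum_{j\le J}\tau_j$. Summing the recurrence gives $\sum_j\tau_j^2\le\alpha(1+V)$. By the Cauchy-Schwarz inequality $V^2\le\alpha J(1+V)$, and hence $V\le\alpha J+1$. Since $-\ln(1-\tau)\le\tau+\tau^2$ on $[0,\frac12]$,

$$\ln\frac{D_J}{D_0}=-\sum_j\ln(1-\tau_j)\le V+\frac{1+V}4\le\frac{5\alpha J}4+\frac32 .$$

Finally, $\exp(3/2)<5$. □

*Proof of theorem 3.1.* Permuting the $w_i$ preserves $F$, $A$, $c$, $d$ and $x^0$. By induction it therefore preserves every iterate and its projections. The first two equations of (P1) hold at $x^0$. So every iterate has $r=\rho=1$ and $w_i=y_1/n$, and is determined by a point $y$ with

$$y_1>0,\qquad Q(y):=1-\|y\|^2>0.$$

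On this set $F=-\ln Q-n\ln y_1$, up to a constant.

Apply lemma 2.1, letting $u$ increase $y_2$ by one, and $v$ increase $y_1$ by one and each $w_i$ by $1/n$. We obtain

$$G(y)=\frac{2y_1/Q-n/y_1}{2y_2/Q}=\frac1{y_2}\Big(y_1-\frac{nQ}{2y_1}\Big).$$

Write $G_j:=G(y^j)$, and note that $G_0=0$. Let $\ell_j:=\|y^j-y^{j-1}\|$ and $D_j:=\epsilon+\ell_1+\dots+\ell_j$. Since $y_2^0\ge1-\epsilon$, we have $y_1^j\le D_j$ and $y_2^j\ge1-D_j$. Hence

$$G_j<\frac{y_1^j}{y_2^j}\le\frac{D_j}{1-D_j}\qquad\text{if }D_j<1. \tag{4}$$

We prove by induction, for $j$ in the stated range, that

$$G_i-G_{i-1}\ge\frac{(n-1)\ell_i^2}{2D_i}\quad(1\le i\le j),\qquad D_j\le5\epsilon\exp\Big(\frac{5j}{n-1}\Big). \tag{5}$$

This is clear for $j=0$. Suppose it holds for $j$. Then $D_j\le\frac14$, and $g:=G_j$ lies in $[0,\frac13]$. Consider the quadratic function

$$R(y):=2y_1(y_1-gy_2)-nQ(y).$$

Where $y_1,y_2>0$, it equals $2y_1y_2(G(y)-g)$. Its homogeneous quadratic part, evaluated at $\Delta$, is

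$$n\|\Delta\|^2+2\Delta_1^2-2g\Delta_1\Delta_2\ge(n-1)\|\Delta\|^2. \tag{6}$$

Now $R(y^j)=0$, and $R(y^i)\le0$ for $i<j$ because $G_i\le g$. Convexity gives $\nabla R(y^j)^T(y^j-y^i)\ge0$. Also $\nabla R(y^j)$ is a positive multiple of $\nabla G(y^j)$. Thus (3) gives $\nabla R(y^j)^T(y^{j+1}-y^j)\ge0$, and (6) yields

$$R(y^{j+1})\ge(n-1)\ell_{j+1}^2. \tag{7}$$

In the unit ball $R\le2+g\le\frac73$. Since $n\ge40$, (7) implies $\ell_{j+1}\le\frac14$. Therefore $D_{j+1}\le\frac12$ and $y_2^{j+1}\ge\frac12$. Dividing (7) by $2y_1^{j+1}y_2^{j+1}$, which is at most $2D_{j+1}$, gives the first part of (5) for $i=j+1$.

Sum these inequalities and use (4) to get

$$\sum_{i=1}^{l}\frac{\ell_i^2}{D_i}\le\frac{2G_l}{n-1}\le\frac{4D_l}{n-1}\qquad(l\le j+1).$$

Lemma 3.2 with $\alpha=4/(n-1)$ completes the induction. The theorem follows because $\|y^j-y^0\|\le D_j-\epsilon$ and $y_3^0=y_4^0=0$. □

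Taking $\delta=0$ shows that a feasible start suffers in the same way. Note also that a final step to the boundary of $K$ gains nothing, since its endpoint is a limit of admissible ones.

## 4. Projecting additional vectors

Problem (P1) has so few essential variables that one might hope to repair the methods by projecting a few more vectors. We now allow any $k$ vectors, computed from the data in any way. They may, for example, include the identity element of $K$ and an optimal dual slack. We require only that they be fixed before the starting point is given.

Let $m:=2k+2$, $y\in\mathbb R^{2m+2}$ and $0\le\delta\le\frac12$. Consider

$$\text{(P2)}\qquad
\begin{aligned}
\min\ \ &y_{2m+1}\\
&w_{il}=y_i+\rho/2\qquad(1\le i\le m,\ 1\le l\le n),\\
&r=\rho,\quad y_{2m+2}=\delta\rho,\quad\rho=1,\\
&w\ge0,\quad\rho\ge0,\quad r\ge\|y\|.
\end{aligned}$$

Here $\nu=mn+3$. Again the feasible region is compact and meets $\operatorname{int}K$. The optimal solution is unique and has value $-\sqrt{1-\delta^2}$.

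**Theorem 4.1.** There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $k\ge0$ and $0<\epsilon\le1/400$. For any $f^1,\dots,f^k$ there is a starting point for (P2), with $y^0_{2m+1}=y^0_{2m+2}=0$ and $\Phi(x^0)\le3\nu/\epsilon^2$, from which every admissible sequence satisfies

$$\|y^j-y^0\|\le\frac1{40}\qquad\text{for all }j\le\frac n{40}\ln\frac1{400\epsilon}.$$

*Proof.* Our starting point will satisfy every equation except possibly $y_{2m+2}=\delta\rho$. Each iterate is then determined by a point $y$ of the convex set

$$\Omega:=\{y:\ Q(y)>0,\ \ w_i:=y_i+\tfrac12>0\ \ (i\le m)\}.$$

On $\Omega$ we have $F=-\ln Q-n\sum_{i\le m}\ln w_i$. We identify a direction in $y$ with the direction in $x$ that it induces. A direction whose last two components vanish lies in the null space of $A$ and is orthogonal to $c$ and $d$.

First we choose $u$ and $v$. Among directions $a$ supported on the first $m$ coordinates, consider those that are orthogonal to $f^1,\dots,f^k$ and have $\sum_ia_i=0$. They form a subspace of $\mathbb R^m$ of dimension at least $m/2$. Its orthogonal projector $P$ has a diagonal entry of at least $\frac12$, which we may take to be $P_{11}$. Let $\iota$ be the first unit vector, and put $a:=P\iota/P_{11}$. Then

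$$a_1=1,\qquad\sum_{i\ge2}a_i=-1,\qquad\sum_{i\ge2}a_i^2=\frac1{P_{11}}-1\le1.$$

Since $m>k$, there is a unit vector $u$, supported on coordinates $m+1,\dots,2m$, that is orthogonal to $f^1,\dots,f^k$. Set

$$v:=a+\frac u{\sqrt3},\qquad\bar y:=-\frac\iota2+\frac{\sqrt3}2u.$$

Then $\|v\|\le2$, $v^T\bar y=0$, and $Q=w_1=0$ at $\bar y$.

Next we estimate $G$ on the ball $\mathcal B$ of radius $1/20$ about $\bar y$. Define

$$\psi(y):=\sum_{i=2}^m\frac{a_i}{w_i},\qquad\omega(y):=\frac{w_1}{1+w_1\psi(y)}.$$

On $\mathcal B$ we have $w_i\ge0.45$ for $2\le i\le m$, so $\|\nabla\psi\|\le5$ and $\|\nabla^2\psi\|\le22$. As $\psi(\bar y)=-2$, it follows that $|\psi|\le3$. Moreover $|w_1|\le\|y-\bar y\|\le1/20$. Hence $\omega$ and its first two derivatives are bounded on $\mathcal B$ by absolute constants. On $\Omega\cap\mathcal B$,

$$0<w_1/2\le\omega\le2\|y-\bar y\|,\qquad\tfrac12\le u^Ty\le1. \tag{8}$$

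Since $1/\omega=\sum_ia_i/w_i$, the function of lemma 2.1 is

$$G(y)=\frac1{u^Ty}\Big(v^Ty-\frac{nQ}{2\omega}\Big),\qquad\text{and}\qquad G(y)\le4\|y-\bar y\|\ \text{ on }\Omega\cap\mathcal B. \tag{9}$$

For $0\le g\le1$, let

$$R(y):=2\omega(y)(v-gu)^Ty-nQ(y).$$

This equals $2\omega(y)\,u^Ty\,(G(y)-g)$ on $\Omega\cap\mathcal B$. On $\mathcal B$ its Hessian differs from $2nI$ by a matrix whose norm is bounded by an absolute constant. Choose $n_0>128$ so that $\nabla^2R\succeq nI$ there whenever $n\ge n_0$.

Now take $y^0:=(\epsilon-\frac12)\iota+bu$, where $b>0$ is chosen to make $Q(y^0)=\epsilon^2/n$. Then $\frac34\le b^2\le\frac34+\epsilon$, so $\|y^0-\bar y\|\le2\epsilon$ and $v^Ty^0\ge\epsilon$. By (8), $nQ/(2\omega)\le\epsilon$ at $y^0$. Therefore $G_0\ge0$. Also

$$\Phi(x^0)=\frac n{2\epsilon}+(m-1)n+\frac{2n}{\epsilon^2}+1\le\frac{3\nu}{\epsilon^2}.$$

Let $\ell_j:=\|y^j-y^{j-1}\|$ and $D_j:=2\epsilon+\ell_1+\dots+\ell_j$, so that $\|y^j-\bar y\|\le D_j$. We show by induction that, in the stated range,

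$$G_i-G_{i-1}\ge\frac{n\ell_i^2}{8D_i}\quad(1\le i\le j),\qquad D_j\le10\epsilon\exp(40j/n). \tag{10}$$

Suppose (10) holds for $j$. Then $D_j\le1/40$, and $g:=G_j$ lies in $[0,\frac1{10}]$. As before, $R(y^i)\le0=R(y^j)$ for $i<j$. Convexity of $R$ on $\mathcal B$ and (3) give $\nabla R(y^j)^T(y^{j+1}-y^j)\ge0$.

The segment from $y^j$ to $y^{j+1}$ lies in $\Omega$. By strong convexity and (8), each of its points $y$ in $\mathcal B$ satisfies

$$\frac n2\|y-y^j\|^2\le R(y)\le4\|y-\bar y\|\,(G(y)-g). \tag{11}$$

If the segment met the boundary of $\mathcal B$, then (9) and (11) would give $\frac n2(\frac1{40})^2\le16(\frac1{20})^2$, that is, $n\le128$. So $y^{j+1}\in\mathcal B$, and (11) gives the first part of (10) for $i=j+1$.

Summing, and using $G_0\ge0$ and $G_l\le4D_l$, we obtain the hypothesis of lemma 3.2 with $\alpha=32/n$. This gives the second part of (10) and completes the proof. □

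For $\epsilon\le\nu^{-2}$ the bound is $\Omega(\nu\ln\Phi(x^0)/(k+1))$. A method that computes all $k+3$ projections at each iteration thus computes $\Omega(\nu\ln\Phi(x^0))$ projections in total, with a constant independent of $k$.

The iteration bound of theorem 4.1 also holds for a single semidefinite cone. Place the $w_{il}$ and the block

$$\begin{pmatrix}\rho&y^T\\ y&\rho I\end{pmatrix}$$

on the diagonal of a matrix $X$, and impose this structure by equations that hold at the start. When $\rho=1$, the barrier $-\ln\det X$ is the same function of $y$ as above, so the argument is unchanged.

## 5. Upper bounds

In this section (P) is any problem with an optimal solution $x^*$, and the optimal value $z_*$ is known. Let

$$B:=\begin{bmatrix}(c-z_*d)^T\\ A\end{bmatrix},$$

and let $\mathcal N$ be its null space. If only feasibility is wanted, we can instead take $B=A$ and let $x^*$ be any feasible point. A linear program with unknown optimal value can be put in that form by combining it with its dual.

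The de Ghellinck-Vial direction is the vector $q(x)\in\mathcal N$ with

$$h^TH(x)q(x)=h^Ts(x)\qquad\text{for all }h\in\mathcal N.$$

Let $E_l(x,t)$ be the result of $l$ successive steps $x\mapsto x+(t/l)q(x)$. For an integer $N\ge1$, consider the iteration

$$x^{j+1}:=\sum_{l=1}^N\gamma_lE_l(x^j,t),\qquad\gamma_l:=\frac{(-1)^{N-l}\,l^N}{l!\,(N-l)!}. \tag{12}$$

It needs at most $N(N+1)/2$ evaluations of $q$. We postpone the normalization $d^Tx=1$ until the end, which is harmless because $q$ is homogeneous of degree one.

Formula (12) is Richardson extrapolation of Euler's method. The $\gamma_l$ sum to one, and the method has order $N$: for every smooth vector field, its Taylor expansion in $t$ agrees with that of the exact flow through degree $N$ [11, section II.9]. Higher-order approximations of interior trajectories were analyzed by Monteiro, Adler and Resende [15] and by Hung and Ye [12], who obtained exponents of the kind below for primal-dual methods. The version here needs no dual iterate, centering or boundedness assumption.

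**Theorem 5.1.** Let $x^0\in\operatorname{int}K$, $d^Tx^0=1$ and $t:=10^{-6}\nu^{-1/2-1/(2N)}$. All points generated in (12) lie in $\operatorname{int}K$, and

$$B\frac{x^j}{d^Tx^j}=\theta_jBx^0,\qquad0<\theta_j\le\Phi(x^0)\exp(-jt/4).$$

*Proof.* For $x\in\operatorname{int}K$ and any $h$, there are real $\lambda_1,\dots,\lambda_\nu$ such that

$$F(x+\tau h)=F(x)-\sum_i\ln(1+\tau\lambda_i),$$

and they are nonnegative if $h\in K$. Consequently

$$|\nabla^iF(x)[h,\dots,h]|\le(i-1)!\,\|h\|_x^i\quad(i\ge2),\qquad\|x^*\|_x\le\Phi(x). \tag{13}$$

We also use three standard facts from [16]. First, $\|h\|_x<1$ implies $x+h\in\operatorname{int}K$. Second, $\|h\|_x\le\frac12$ implies $H(x+h)\preceq4H(x)$. Third, a symmetric multilinear form on a real Euclidean space attains its norm on equal arguments.

Fix $x=x^j$, give $\mathcal N$ the norm $\|\cdot\|_x$, and complexify it. This increases the norm of an $i$-linear form by a factor of at most $2^i$. Let $M(h)$ and $\sigma(h)$ be the restrictions of $H(x+h)$ and $s(x+h)$ to $\mathcal N$, extended to complex $h$ by their Taylor series. For $\|h\|_x\le1/40$, (13) gives

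$$\|M(h)-I\|\le\sum_{i\ge1}(i+1)2^{i+2}\,40^{-i}<\frac12.$$

Since $\|\sigma(0)\|\le\sqrt\nu$ and the derivative of $\sigma$ is $-M$, we have $\|\sigma(h)\|\le\frac54\sqrt\nu$ on this ball. Thus the field

$$\frac{q(x+h)}{\sqrt\nu}=\frac{M(h)^{-1}\sigma(h)}{\sqrt\nu}$$

is holomorphic there and has norm at most $\frac52$.

Let $h(\eta)$ be the flow of this field from $0$, and let $\hat h(\eta)$ be the increment given by (12) with step $\eta/\sqrt\nu$. For complex $|\eta|<1/100$, the flow and all the Euler iterates remain in the ball and are holomorphic in $\eta$. Also $\sum_l|\gamma_l|\le2^NN^N/N!\le6^N$. So $\hat h-h$ has norm at most $6^N$ on this disc, and it has a zero of order at least $N+1$ at the origin. By the Schwarz lemma,

$$\|\hat h(\eta)-h(\eta)\|_x\le6^N(100|\eta|)^{N+1}.$$

At $\eta=t\sqrt\nu=10^{-6}\nu^{-1/(2N)}$, the right-hand side equals $100t(6\cdot10^{-4})^N\le t/16$. In particular $\|\hat h(\eta)\|_x<\frac12$, so $x^{j+1}$ is interior.

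Along the flow $\dot x=q(x)$, the derivative of $\Phi$ is $-(x^*)^TH(x)q(x)=-\Phi(x)$, because $x^*\in\mathcal N$. Hence $\Phi(x+h(\eta))=\exp(-t)\Phi(x)$. On the real ball $\|h\|_x\le\frac12$, the function $\Phi(x+h)$ has Lipschitz constant at most $4\|x^*\|_x\le4\Phi(x)$. Therefore

$$\Phi(x^{j+1})\le\big(\exp(-t)+t/4\big)\Phi(x^j)\le(1-t/4)\Phi(x^j).$$

Finally, (13) shows that $x^j-x^*/\Phi(x^j)\in K$, so $d^Tx^j\ge1/\Phi(x^j)$. Since $Bx^j=Bx^0$, the theorem follows with $\theta_j=1/d^Tx^j$. □

For $N=1$, (12) is de Ghellinck and Vial's method with a fixed step, and its normalized iterates are admissible. Together with theorem 3.1, this settles the complexity of the whole class.

**Corollary 5.2.** Let $\nu\ge43$ be an integer and let $\bar\Phi\ge\nu^4$. Consider all solvable problems (P) with barrier parameter at most $\nu$, and all infeasible starts with $\Phi(x^0)\le\bar\Phi$. Let $T$ be the worst-case length of a shortest admissible sequence with $k=0$ that halves $\|Ax\|$. Then, for an absolute constant $C$,

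$$\frac{\nu-4}{40}\ln\bar\Phi\le T\le C\nu\ln\bar\Phi.$$

*Proof.* The upper bound is theorem 5.1 with $N=1$. For the lower bound, use theorem 3.1 with $n=\nu-3$, $\delta=\frac12$ and $\epsilon^2=n/(\bar\Phi-1)$. Then

$$(20\epsilon)^{-2}\ge\frac{\bar\Phi}{400\nu}\ge\frac{\bar\Phi}{\nu^3}\ge\bar\Phi^{1/4},$$

so $\ln(1/(20\epsilon))\ge\frac18\ln\bar\Phi$. □

For $N=2$, iteration (12) can be written

$$x':=x+\tfrac t2q(x),\qquad x^+:=x'+tq(x')-(x'-x).$$

This has the form (2), except that one momentum coefficient is negative. It halves the residual in $O(\nu^{3/4}\ln\bar\Phi)$ steps. With $N=\lceil\ln\nu\rceil$, theorem 5.1 needs $O(\sqrt\nu\ln^2\nu\ln\bar\Phi)$ evaluations of $q$. So the projections that these methods already compute suffice for a nearly square-root bound, but only if they are combined in a way that (2) excludes.

The order of the choices in theorem 4.1 is also essential. If we may project the single vector $f^1=s(x^0)$, we can follow the minimizers of $F(x)+\mu(f^1)^Tx$ on $x^0+\mathcal N$, starting from $x^0$ at $\mu=1$. This is the well-known auxiliary path [16, 19]. The short-step method reduces $\mu$ by the factor $1-1/(8\sqrt\nu)$ per iteration while keeping the Newton decrement at most $\frac19$. By (13), its iterates satisfy $\Phi(x)\le\frac98\mu\Phi(x^0)$. Thus one vector that records the starting point gives $O(\sqrt\nu\ln\bar\Phi)$ iterations, an order that no $o(\sqrt\nu)$ vectors chosen in advance can guarantee.

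## References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," SIAM Journal on Applied Algebra and Geometry 2 (2018) 140-178.

2. X. Allamigeon, S. Gaubert and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," arXiv:2201.02186 (2022).

3. K.M. Anstreicher, "A combined phase I-phase II projective algorithm for linear programming," Mathematical Programming 43 (1989) 209-223.

4. K.M. Anstreicher, "On the performance of Karmarkar's algorithm over a sequence of iterations," SIAM Journal on Optimization 1 (1991) 22-29.

5. D.A. Bayer and J.C. Lagarias, "The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories," Transactions of the American Mathematical Society 314 (1989) 527-581.

6. A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds," Mathematical Programming 113 (2008) 1-14.

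7. C. Fraley, "Linear updates for a single-phase projective method," Operations Research Letters 9 (1990) 169-174.

8. P. Gahinet and A. Nemirovski, "The projective method for solving linear matrix inequalities," Mathematical Programming 77 (1997) 163-190.

9. G. de Ghellinck and J.-P. Vial, "A polynomial Newton method for linear programming," Algorithmica 1 (1986) 425-453.

10. C. Gonzaga, "Search directions for interior linear-programming methods," Algorithmica 6 (1991) 153-181.

11. E. Hairer, S.P. Nørsett and G. Wanner, Solving Ordinary Differential Equations I, second edition, Springer, 1993.

12. P.-F. Hung and Y. Ye, "An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods," SIAM Journal on Optimization 6 (1996) 570-586.

13. N. Karmarkar, "A new polynomial-time algorithm for linear programming," Combinatorica 4 (1984) 373-395.

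14. C. McDiarmid, "On the improvement per iteration in Karmarkar's algorithm for linear programming," Mathematical Programming 46 (1990) 299-320.

15. R.D.C. Monteiro, I. Adler and M.G.C. Resende, "A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension," Mathematics of Operations Research 15 (1990) 191-214.

16. Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

17. Yu. Nesterov and A. Nemirovskii, "Multi-parameter surfaces of analytic centers and long-step surface-following interior point methods," Mathematics of Operations Research 23 (1998) 1-38.

18. M.J.D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming," Mathematical Programming 62 (1993) 153-197.

19. J. Renegar, A Mathematical View of Interior-Point Methods in Convex Optimization, SIAM, 2001.

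20. M.J. Todd and Y. Wang, "On combined phase 1-phase 2 projective methods for linear programming," Technical Report 877, School of Operations Research and Industrial Engineering, Cornell University, 1989, revised 1990; Algorithmica 9 (1993) 64-83.

21. M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," Annals of Operations Research 62 (1996) 233-252.

22. Y. Ye, M.J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," Mathematics of Operations Research 19 (1994) 53-67.
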